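# Passes versus products in estimating generalized Hermitian eigenvalues, with application to the Karhunen–Loève expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the eigenvalues of $Ax=\lambda Bx$, with $A$ positive semidefinite and $B$ positive definite, can be estimated from $m$ products with $A$ grouped into $q\le m$ passes. Arithmetic is exact, operations with $B$ are free, and the error is $\sum_j|\lambda_j-\tilde\lambda_j|$. For the class $\lambda_j\le j^{-\alpha}$, with $\alpha>1$ fixed and dimension at least $m^4$, we show that the best worst-case expected error is
$$m^{1-\alpha}\,q^{-\min\{1,\;2-2/\alpha\}}$$
up to powers of $\log m$. Hence, for well-conditioned $B$, no algorithm with a bounded number of passes improves on the single-pass method of Saibaba, Lee and Kitanidis on this class by more than logarithmic factors. Polynomially many passes give a polynomial gain with no additional products. The lower bound applies to all adaptive randomized algorithms. It rests on an exact likelihood formula for an eigenvalue planted in a random unitary matrix.

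## 1. Introduction

This paper concerns the Generalized Hermitian Eigenvalue Problem (GHEP)
$$Ax=\lambda Bx,\qquad A\succeq0,\quad B\succ0,\quad A,B\in\mathbb C^{n\times n},\tag{1}$$
with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. In the Karhunen–Loève expansion (KLE), $B$ is a sparse mass matrix and $A$ is a dense covariance matrix. Matrix-vector products (matvecs) with $A$ then dominate the cost.

Saibaba, Lee and Kitanidis [1] gave randomized algorithms for (1) that group these matvecs into one or two parallel passes. They compared the algorithms with a sequential Krylov solver, using the error $\sum_j|\lambda_j-\tilde\lambda_j|/\sum_j|\lambda_j|$. Later work added subspace iteration [2] and analyzed the extraction of eigenvalues from a given subspace [3]. We ask how much accuracy the restriction to few passes gives up.

A method that reports only $m$ nonzero values has error at least $\sum_{j>m}\lambda_j$. This does not settle the question, because eigenvalues can be estimated without their eigenvectors. When $\lambda_j\le j^{-\alpha}$ and the dimension is large, we determine the optimal worst-case error for every number of passes, up to logarithms. It falls from $m^{1-\alpha}$ for one pass to $m^{-\alpha}$ for $m$ passes if $\alpha\ge2$, and to $m^{-(\alpha-1)(\alpha+2)/\alpha}$ if $1<\alpha<2$. We also bound the error for general decay profiles. A separate lower bound covers the leading eigenvalues alone, which are the ones reported in [1].

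The closest earlier work is on spectral density estimation [4, 5]. Bhattacharjee et al. [5] obtain an error of about $\varepsilon n\lambda_{k+1}$ from $O(k\log n+1/\varepsilon)$ matvecs when $\varepsilon\gtrsim n^{-1/2}$, up to logarithms. They also show that this guarantee needs $\Omega(k+1/\varepsilon)$ matvecs. Their error bound grows as the mesh is refined, whereas ours is uniform in $n$.

Our algorithm combines their deflation idea with multilevel trace estimation [6] and weighted Chebyshev moments [7]. It also uses the better accuracy of polynomial approximation at an endpoint, as is done in quantum spectrum estimation [8].

The main contribution is the lower bound. The bounds in [5, 9, 10, 11] count matvecs rather than passes, and the pass bounds of [12] concern matrix recovery. The reductions in [9, 10, 11] also need a dimension much larger than $m$, for example of order $m^6$ in [10, Theorem 2.4]. Under power-law decay only about $m$ eigenvalues can be of size $m^{-\alpha}$, so such a loss would change the exponent.

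We show that a random background of $O(m\log^2n)$ eigenvalues is enough. In its presence, the mean of any bounded output of a $q$-pass algorithm is nearly a trigonometric polynomial of degree $O(q\log^3n)$ in the angle that parametrizes an additional eigenvalue. The classical method of moment-matching priors [13] then gives the lower bound.

## 2. Algorithms

Fix a decay profile $\mu_1\ge\dots\ge\mu_n>0$ and integers $1\le q\le m$. An *$(m,q)$-algorithm* is a measurable randomized procedure that knows $B$ and $\mu$ and makes at most $q$ passes. In each pass it chooses vectors, using the earlier answers, and receives their products with $A$. It uses at most $m$ matvecs in total. Define
$$e_r(m,q)=\inf_{\text{algorithms}}\ \sup_{A:\ 0\le\lambda_j\le\mu_j\ \forall j}\ \mathbb E\sum_{j\le r}|\lambda_j-\tilde\lambda_j|,\qquad e(m,q)=e_n(m,q).$$
Replacing $A$ by $B^{-1/2}AB^{-1/2}$ shows that these numbers do not depend on $B$. We take $B=I$ unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

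We use the following standard bound ([16, proof of Theorem 10.5]; see [17, Appendix A] for the complex case). Let $\Omega$ be standard Gaussian with $2k+1$ columns, over the same field as a matrix $M$. If $P$ is the orthogonal projector onto the range of $M\Omega$, then
$$\mathbb E\|(I-P)M\|_F^2\le2\sum_{j>k}\sigma_j(M)^2.\tag{2}$$

### 2.1. Single-pass algorithm

Here $B$ is general. The single-pass method of [1] factors $B^{-1}A\Omega=QR$ with $Q^*BQ=I$. It then diagonalizes
$$\tilde T=(\Omega^*BQ)^{-1}(\Omega^*A\Omega)(Q^*B\Omega)^{-1}.$$
Substituting $BQ=A\Omega R^{-1}$ gives
$$\hat A:=BQ\tilde TQ^*B=A\Omega(\Omega^*A\Omega)^{-1}\Omega^*A\preceq A,$$
where a pseudoinverse is understood in the singular case. The eigenvalue error is therefore $\operatorname{tr}B^{-1}(A-\hat A)\le\|B^{-1}\|\operatorname{tr}(A-\hat A)$.

Apply (2) to $M=A^{1/2}$, and note that the $j$th eigenvalue of $A$ is at most $\|B\|\lambda_j$. With $2k+1$ matvecs and truncation to $k$ modes, we obtain
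$$\mathbb E\sum_j|\lambda_j-\tilde\lambda_j|\le(2\kappa(B)+1)\sum_{j>k}\mu_j,\qquad\kappa(B)=\|B\|\|B^{-1}\|.\tag{3}$$

### 2.2. Multi-pass algorithm

The next algorithm removes the large eigenvalues and estimates the counting function of the rest. With $T_l$ the Chebyshev polynomials, put
$$\chi_l(x)=\int_0^xT_l(1-2y)\,dy.$$
Let $J_d$ be a Jackson kernel. This is an even, nonnegative trigonometric polynomial of degree less than $d$ with $\int_{-\pi}^\pi J_d=1$ and $\int_{-\pi}^\pi|\theta|J_d\le C/d$. Write $\rho_l=\int_{-\pi}^\pi J_d(\theta)\cos l\theta\,d\theta$ and $H_d=\sum_{l=1}^d1/l$.

**Algorithm 1.** Given $1\le d\le k\le n$, set $\tau=\mu_k$, $\gamma=\sum_j\mu_j/\tau$ and $t=\lceil5\log(2\gamma)\rceil$.

1. Draw a Gaussian $\Omega$ with $2k+1$ columns, and compute the Ritz pairs of $A$ on the range of $A^t\Omega$. Collect the Ritz values that are at least $4\tau$ in a diagonal matrix $\Sigma$, and their vectors in $Z$.
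2. Let $X=(I-ZZ^*)A(I-ZZ^*)/(7\tau)$, and draw independent standard Gaussian vectors $\omega_i$. For $0\le l<d$, let $\hat c_l$ be the mean of $\omega_i^*\chi_l(X)\omega_i$ over $i\le b_l:=\lceil dH_d/(l+1)\rceil$.
3. Set $\hat h(\theta)=\pi^{-1}\big(\hat c_0+2\sum_{l=1}^{d-1}\rho_l\hat c_l\cos l\theta\big)$. Define $\hat{\mathcal N}(\sin^2(\theta/2))=2\hat h(\theta)/\sin\theta$ for $0<\theta<\pi$.
4. For $j\le n$, let $\hat x_j$ be the length of the set $\{x\in(0,1):\hat{\mathcal N}(x)>j-\frac12\}$.
5. Sort the diagonal of $\Sigma$ together with the numbers $7\tau\hat x_j$. Return as $\tilde\lambda_j$ the smaller of $\mu_j$ and the $j$th largest entry.

For general $B$, one works with $B^{-1}A$, the $B$-inner product, and Gaussian vectors of covariance $B^{-1}$. For a finite element mass matrix, such vectors need only elementwise factorizations [18] and a solve with $B$.

### 2.3. Computational costs

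Step 2 takes $d$ passes, and pass $l+1$ multiplies $b_l$ vectors. This gives the following upper bounds.

| Method | Passes | Matvecs with $A$ |
|---|---|---|
| Single pass [1] | $1$ | $2k+1$ |
| Algorithm 1 | $t+1+d$ | $(t+1)(2k+1)+dH_d^2+d$ |

## 3. Convergence and lower bounds

Both bounds involve the same quantity. With $\bar\mu_j=\min\{\mu_j,\mu_k\}$, let
$$\Phi(k,d)=\sum_{j=1}^n\min\Big\{\bar\mu_j,\frac{\sqrt{\mu_k\bar\mu_j}}d\Big\}=\frac{k\mu_k}d+\sum_{j>k}\min\Big\{\mu_j,\frac{\sqrt{\mu_k\mu_j}}d\Big\}.$$
Note that $\Phi(k,d)\ge\mu_k$ when $d\le k$.

### 3.1. Accuracy of the multi-pass algorithm

**Theorem 1.** *If $0\le\lambda_j\le\mu_j$ for all $j$ and $1\le d\le k\le n$, then Algorithm 1 satisfies*
$$\mathbb E\sum_j|\lambda_j-\tilde\lambda_j|\le C\,\Phi(k,d).$$

*Proof.* We begin with the deflation. Observe that $\|A\|\le\gamma\tau$ and $k\le\gamma$. Let $P$ project onto the range of $A^t\Omega$, let $E$ be the spectral projector of $A$ for $[2\tau,\infty)$, and put $\eta=\|(I-P)E\|$.

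Since $\eta\le\|(I-P)A^t\|/(2\tau)^t$, inequality (2) gives $\mathbb E\eta^2\le2\gamma4^{-t}$. Hence $\eta>\gamma^{-2}$ with probability at most $1/\gamma$. The error never exceeds $\gamma\tau$, so this event contributes at most $\tau$. From now on assume $\eta\le\gamma^{-2}$.

From $Z\Sigma=PAZ$ and $\|(I-E)PE\|\le\eta$ we obtain
$$4\tau\|(I-E)Z\|\le\|(I-E)PAZ\|\le2\tau\|(I-E)Z\|+\eta\|A\|.$$
Consequently,
$$\|(I-ZZ^*)AZ\|=\|(I-P)AZ\|\le\eta\|A\|+2\tau\|(I-E)Z\|\le2\eta\|A\|.$$
By interlacing, $Z$ has fewer than $k$ columns. Thus $A$ differs from $Z\Sigma Z^*+7\tau X$ by at most $4k\eta\|A\|\le4\tau$ in nuclear norm. By the Lidskii–Mirsky inequality, their ordered eigenvalues differ by at most $4\tau$ in $\ell_1$.

The compressions of $A$ by $P-ZZ^*$ and by $I-P$ have norms at most $4\tau$ and $2\tau+\eta^2\|A\|\le3\tau$, respectively. Since $A\succeq0$, it follows that $\|X\|\le1$. By interlacing again, the eigenvalues of $X$ satisfy $0\le x_j\le\bar\mu_j/\tau$. Therefore
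$$\mathcal R:=\sum_j\min\{x_j,\sqrt{x_j}/d\}\le\Phi(k,d)/\tau,\qquad\operatorname{tr}X\le d\,\mathcal R.$$

Next we analyze steps 2–4. Let $\mathcal N(x)=\#\{j:x_j>x\}$, and on $[-\pi,\pi]$ put
$$h_j(\theta)=\tfrac12|\sin\theta|\,\mathbf 1\{\sin^2(\theta/2)<x_j\},\qquad h=\sum_jh_j.$$
Because $\mathcal N$ is integer-valued,
$$\sum_j|x_j-\hat x_j|\le2\int_0^1|\mathcal N-\hat{\mathcal N}|\,dx=\|h-\hat h\|_{L^1}.$$
The function $h_j$ has $L^1$ norm $2x_j$ and total variation at most $4\sqrt{x_j}$. Hence $\|h-h*J_d\|_{L^1}\le C\mathcal R$.

A change of variables gives $\int h_j\cos l\theta\,d\theta=2\chi_l(x_j)$, so $\hat h$ has mean $h*J_d$. The bounds on the norm and variation of $h_j$ also give $|\chi_l(x_j)|\le4\sqrt{x_j}/(l+1)$. Since $\operatorname{Var}\hat c_l\le2\|\chi_l(X)\|_F^2/b_l$, Parseval's identity yields
$$\mathbb E\|\hat h-h*J_d\|_{L^2}^2\le C\sum_{l<d}\frac{\operatorname{tr}X}{dH_d(l+1)}\le C\mathcal R.$$
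Thus $\mathbb E\sum_j|x_j-\hat x_j|\le C(\mathcal R+\sqrt{\mathcal R})$. Sorting and clipping do not increase the error. The total is at most $C\tau(\mathcal R+1)\le C\Phi(k,d)$. ∎

### 3.2. Lower bound for all algorithms

Our main result is the following.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, whenever $n\ge2$, $1\le q\le m$ and $Cm\log^2n\le k\le n$,*
$$e(m,q)\ge\frac{c\,\Phi(k,q)}{\log^3n}.\tag{4}$$
*Under the same assumptions, for $1\le r\le m$,*
$$e_r(m,q)\ge c\Big(\frac rm\Big)^3\frac{m\mu_k}{q\log^5n}.\tag{5}$$

The proof uses a theorem about unitary matrices, which is proved in the Appendix. For an unknown unitary matrix $U$, a *pass of width $b$* multiplies either $b$ vectors by $U$ or $b$ vectors by $U^*$.

**Theorem 3.** *Let $U=W(U'\oplus e^{\mathrm i\theta})W^*$, where $W$ and $U'$ are independent Haar unitary matrices of orders $N\ge2$ and $N-1$. Let $p(\theta)$ be the mean output on $U$ of an algorithm that makes $q$ passes of width $b$ and returns a number in $[0,1]$. There is an absolute constant $C_*$ such that, if*
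$$s\ge C_*\log N\qquad\text{and}\qquad N\ge C_*qbs^2,$$
*then $p$ is uniformly within $e^{-s/4}$ of a trigonometric polynomial of degree at most $C_*qs^3$.*

*Proof of Theorem 2.* Put $\tau=\mu_k$ and
$$s=\lceil(C_*+60)\log n\rceil,\qquad N=\lceil8C_*ms^2\rceil,\qquad D=4C_*qs^3,\qquad K=2s.$$
If the constant in the hypothesis is large enough, then $2N\le k$ and $n$ exceeds any prescribed absolute constant.

*The two priors.* We plant at most $n-N+1$ angles $\theta_j$. Each is assigned a grid of $K+1$ equally spaced nodes, numbered $0,\dots,K$, with spacing $\delta_j\le1/D$. The node numbers are drawn independently from the Binomial$(K,\frac12)$ law. Under prior 0 they are conditioned to be even, and under prior 1 to be odd.

With independent Haar matrices $W$ and $U'$ of orders $n$ and $N-1$, set
$$\mathbf U=W\big(U'\oplus\operatorname{diag}(e^{\mathrm i\theta_j})\oplus I\big)W^*,\qquad A=\frac\tau4(2I-\mathbf U-\mathbf U^*).$$
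An angle $\theta$ gives $A$ the eigenvalue $x(\theta)=\tau\sin^2(\theta/2)$.

*Indistinguishability.* An $(m,q)$-algorithm can be rearranged into at most $2q$ passes of at most $b=\lceil m/q\rceil$ vectors each. It can therefore be simulated by $4q$ passes of width $b$ on $\mathbf U$, and $4qb\le8m$.

Suppose that its output lies in $[0,1]$. Change the parity of one angle at a time, conditioning on the other angles. Appending the known diagonal block and conjugating by a fresh Haar matrix turns the matrix $U$ of Theorem 3 into $\mathbf U$. Hence Theorem 3 applies to the mean output $p$ as a function of the selected angle.

The approximating polynomial is bounded by 2 and has degree at most $D$. By Bernstein's inequality, its $K$th difference with step $\delta_j$ is at most $2(D\delta_j)^K\le2$. So changing one parity alters the mean output by
$$2^{1-K}\Big|\sum_{l=0}^K(-1)^l\binom Kl\,p(\text{node }l)\Big|\le4\cdot2^{-K}+2e^{-s/4}.$$
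Summing over the angles, the mean outputs under the two priors differ by at most $n^{-10}$.

Now let $f:\mathbb R\to[0,\tau]$ be 1-Lipschitz, and put $F=\sum_{j\le r}f(\lambda_j)$. Apply the last bound to the output $\sum_{j\le r}f(\tilde\lambda_j)/(n\tau)$. If both priors respect the profile $\mu$, we obtain
$$2e_r(m,q)\ge\mathbb E_1F-\mathbb E_0F-\tau n^{-9}.\tag{6}$$

*Proof of (4).* Plant one angle for each $j=N,\dots,n$. Let $a_j$ be the largest integer power of 2 not exceeding $\sqrt{\bar\mu_j/\tau}$. Use the nodes $a_j+l\delta_j$, where
$$\delta_j=\min\{1/D,\ a_j/(K+1)\}.$$
They lie in $[a_j,2a_j)$, so $x(\theta_j)\le\bar\mu_j$. The remaining $N-1<k$ eigenvalues are at most $\tau$. Thus the profile is respected.

Take $r=n$, and let $f$ be the distance to the set of all values $x(\text{even node})$, capped at $\tau$. Different grids occupy disjoint intervals, and $x'(\theta)\ge\tau\theta/5$ on $[0,2]$. At every odd node of grid $j$ we therefore have
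$$f\ge\frac{\tau a_j\delta_j}5\ge\frac c{\log^3n}\min\Big\{\bar\mu_j,\frac{\sqrt{\tau\bar\mu_j}}q\Big\}.$$
The eigenvalues coming from $U'$ contribute equally under both priors. The first $k\ge2N$ terms of $\Phi(k,q)$ are equal, so the terms with $j\ge N$ make up at least half of the sum. Since $\Phi(k,q)\ge\tau$, the last term of (6) is negligible, and (4) follows.

*Proof of (5).* Put $a=r/(40N)$ and $\delta=\min\{1/D,a/(K+1)\}$. Plant $J=\lceil r/2\rceil$ angles, all on the grid $\pi-a-l\delta$. Then $A$ has rank at most $k$ and norm at most $\tau$, so the profile is respected. The values of $x$ at adjacent nodes differ by between $\tau a\delta/5$ and $\tau a\delta$.

Let $f$ be the distance to the even node values inside the interval they span, and zero outside it. Couple the two priors as follows. Use the same $U'$, and generate each node number by summing $K-1$ fair bits and adding 0 or 1 to fix the parity. Corresponding nodes are then adjacent. Since $F$ is 1-Lipschitz in the $\ell_1$ distance between spectra, we always have $F_1-F_0\ge-J\tau a\delta$.

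On average, $U'$ has at most $r/40$ eigenangles within $2a$ of $\pi$. So with probability at least $0.95$ it has at most $\lfloor r/2\rfloor$ of them. In that case every eigenvalue at which $f\ne0$ is among the $r$ largest, and $F_1-F_0\ge J\tau a\delta/5$. Hence
$$\mathbb E_1F-\mathbb E_0F\ge0.14\,J\tau a\delta.$$
Finally, $a\ge cr/(m\log^2n)$ and $\delta\ge cr/(mq\log^3n)$. Substitution in (6) gives (5). ∎

For the flat profile $\mu_j=1$, we have $\Phi(n,q)=n/q$. Thus an algorithm that estimates the spectral density of every $0\preceq A\preceq I$ to expected Wasserstein-1 error $\varepsilon$ needs at least $c/(\varepsilon\log^3n)$ passes. This holds even if it may use $cn/\log^2n$ matvecs.

## 4. Karhunen–Loève expansion

For a Matérn kernel of smoothness $\nu$ on a bounded domain in $\mathbb R^{d_0}$, the KLE eigenvalues are $O(j^{-\alpha})$ with $\alpha=1+2\nu/d_0$ [19]. Exact Galerkin discretizations inherit this bound by the min–max principle. We therefore specialize to power-law decay.

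**Theorem 4.** *Fix $\alpha>1$, and let $\mu_j=j^{-\alpha}$ and $\beta=\min\{1,2-2/\alpha\}$. For $m\ge m_0(\alpha)$, $1\le q\le m$ and $n\ge m^4$,*
$$\frac{c_\alpha}{(\log m)^{2\alpha+1}}\ \le\ \frac{e(m,q)}{m^{1-\alpha}q^{-\beta}}\ \le\ C_\alpha(\log m)^{2\alpha+1}.$$
*In addition, for $m/4\le r\le n$,*
$$e_r(m,q)\ge\frac{c_\alpha\,m^{1-\alpha}}{q\,(\log m)^{2\alpha+5}}.$$

*Proof.* Let $j_*=kd^{2/\alpha}$. The $j$th term of $\Phi(k,d)$ is $(jk)^{-\alpha/2}/d$ for $k<j\le j_*$, and $j^{-\alpha}$ for $j>j_*$. Summation gives
$$\Phi(k,d)\le C_\alpha k^{1-\alpha}d^{-\beta}\log(2d).$$
If $n\ge3j_*$, the terms with $j\le k$ and those with $j>j_*$ give
$$\Phi(k,d)\ge c_\alpha\max\{k^{1-\alpha}/d,\ j_*^{1-\alpha}\}=c_\alpha k^{1-\alpha}d^{-\beta}.$$

For the lower bounds, padding with zeros lets us assume $n=m^4$. Apply Theorem 2 with $k=\lceil Cm\log^2n\rceil$, and use that $e_r$ increases with $r$.

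For the upper bound, take $k=\lfloor c_\alpha m/\log^2m\rfloor$, so that $t\le C_\alpha\log m$. If $q\ge2(t+1)$, run Algorithm 1 with
$$d=\min\{k,\lfloor q/2\rfloor\}\ge c_\alpha q/\log^2m.$$
It respects both budgets, and Theorem 1 gives the claim. Otherwise $q\le C_\alpha\log m$, and (3) with $B=I$ and $k=\lfloor(m-1)/2\rfloor$ suffices. ∎

The two-dimensional experiments of [1] use $\nu=1/2$, $3/2$ and $5/2$. Up to logarithms, the optimal errors for the corresponding decay classes are as follows.

| $\nu$ | $\alpha$ | Bounded number of passes | $q$ passes | Fully sequential |
|---|---|---|---|---|
| $1/2$ | $3/2$ | $m^{-1/2}$ | $m^{-1/2}q^{-2/3}$ | $m^{-7/6}$ |
| $3/2$ | $5/2$ | $m^{-3/2}$ | $m^{-3/2}q^{-1}$ | $m^{-5/2}$ |
| $5/2$ | $7/2$ | $m^{-5/2}$ | $m^{-5/2}q^{-1}$ | $m^{-7/2}$ |

These rates are worst cases over each class. An algorithm that is given the formula for the kernel may do better.

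## 5. Discussion and conclusions

For power-law decay and bounded $\kappa(B)$, the single-pass method of [1] has the optimal exponent among all methods with a bounded number of passes. Neither adaptive test vectors nor bias correction can improve that exponent, even if only the leading $m/4$ eigenvalues are scored. With $q$ passes the error over the whole spectrum can be divided by $q^\beta$ and no more, up to logarithms. This gain concerns the eigenvalues, since Algorithm 1 does not produce the additional eigenvectors.

Two questions remain open. We have not determined the exact powers of the logarithms. Also, for the leading $r\asymp m$ eigenvalues alone, our bounds match up to logarithms only when $\alpha\ge2$ or $q$ is polylogarithmic.

## Appendix: Proof of Theorem 3

Write $z=e^{-\mathrm i\theta}$ and let $\mathbb P_z$ be the law of $U$ in Theorem 3. Equivalently, $\psi$ is a uniform unit vector and $U$ is uniform subject to $zU\psi=\psi$. We compare $\mathbb P_z$ with Haar measure, to which $\mathbb P$ and $\mathbb E$ refer below. In this appendix $m=qb$, and the transcript includes the algorithm's random seed.

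### A.1. The known part of the matrix

After orthogonalizing and padding the queries, the information collected has the form $Uv_i=y_i$, with $(v_i)$ and $(y_i)$ both orthonormal. Put
$$S=\sum_iy_iv_i^*,\qquad\mathcal K=\ker S,\qquad\mathcal L=\ker S^*.$$
A product with $U$ queries a unit vector of $\mathcal K$, and a product with $U^*$ queries one of $\mathcal L$. By invariance of Haar measure, given the transcript, $U-S$ is a uniform isometry from $\mathcal K$ onto $\mathcal L$ (compare [10, Theorem 3.1]). Both spaces always have dimension $N'\ge N/2$.

For $|z|=1$, set $R=(I-zS)^{-1}$. With $P_{\mathcal K},P_{\mathcal L}$ the orthogonal projectors, direct multiplication gives
$$\Pi:=R+R^*-I=RP_{\mathcal L}R^*=R^*P_{\mathcal K}R\succeq0.\tag{7}$$
For $u\in\mathcal L$, the sum $Ru=u+zSRu$ is orthogonal. It follows that $\Theta=P_{\mathcal K}R|_{\mathcal L}$ is unitary from $\mathcal L$ onto $\mathcal K$, and that $Ru=R^*\Theta u$. This $\Theta$ is essentially the classical characteristic function of a contraction [15].

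These identities make the arguments below symmetric under $(U,S,z,u)\mapsto(U^*,S^*,\bar z,\Theta u)$. We therefore treat only products with $U$.

A query $v$ with answer $y$ multiplies $\det(I-zS)$ by $1-\xi$, where
$$\xi=e^*y,\qquad e=\bar z\Theta^*v\in\mathcal L,\qquad\|e\|=1.$$
Almost surely $y$ avoids the smooth curve $z\mapsto e$. By induction, $S$ has spectral radius less than 1, so $R$ always exists. For fixed $z$ we obtain, as in [14],
$$\det(I-zS)=\prod_i(1-\xi_i).\tag{8}$$
The $\xi_i$ are independent, and each is distributed as one coordinate of a uniform unit vector in $\mathbb C^{N'}$, for the current $N'$. Expanding $(1-\xi)^{-2}$ and using Gauss's hypergeometric sum gives
$$\mathbb E|1-\xi|^{-4}=\sum_{j\ge0}(j+1)^2\binom{N'+j-1}{j}^{-1}=\frac{(N'-1)(N'-2)}{(N'-3)(N'-4)}.\tag{9}$$

### A.2. The likelihood ratio

Given the transcript, draw $u$ uniformly from the unit sphere of $\mathcal L$, and set
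$$w(z)=|\det(I-zS)|^{-2}\,\|Ru\|^{-2}.$$

**Proposition 1.** *The law of $(\text{transcript},\psi)$ under $\mathbb P_z$ equals the law of $(\text{transcript},Ru/\|Ru\|)$ under $w(z)\,d\mathbb P$.*

*Proof.* We use induction on the number of queries. The claim is clear before the first one.

Given the transcript and $\psi=Ru/\|Ru\|$, the condition $zU\psi=\psi$ acts as one more known product. It says that $z(U-S)\Theta$ is a uniform unitary map of $\mathcal L$ fixing $u$. The next answer $y$ is the image of $e$ under this map. Thus $y$ is uniform among the unit vectors of $\mathcal L$ with $y^*u=e^*u$.

Write $u=ty+\sqrt{1-|t|^2}\,u'$, where $t=y^*u$. We claim that if $u$ is uniform and $y$ is drawn as above, then $(y,u')$ has density
$$\frac{1-|t|^2}{|1-\xi|^2}\tag{10}$$
with respect to a uniform orthonormal pair in $\mathcal L$.

To prove this, give $t$ Lebesgue measure on the unit disc. For each $t$, give $(y,u)$ the unitarily invariant law on pairs of unit vectors with $y^*u=t$. Let $\varphi(y,u)$ be continuous and vanish for $|t|$ near 1. We evaluate in two ways
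$$\lim_{\varepsilon\to0}\frac1{\pi\varepsilon^2}\int\varphi\,\mathbf 1\{|t-e^*u|<\varepsilon\}.$$
Generating a uniform $u$ first and then $y$ shows that the limit is the expectation of $\varphi$ under the law in the claim.

Alternatively, generate a uniform orthonormal pair $(y,u')$ first. With $\zeta=t/\sqrt{1-|t|^2}$,
$$t-e^*u=\sqrt{1-|t|^2}\,\big(\zeta(1-\xi)-e^*u'\big),\qquad d^2t=(1-|t|^2)^2\,d^2\zeta.$$
So $t\mapsto t-e^*u$ has a unique zero, at which its real Jacobian is $|1-\xi|^2/(1-|t|^2)$. The normalized integral over $t$ is at most $C_\varphi|1-\xi|^{-2}$, which is integrable by (9). Dominated convergence proves (10).

For the updated matrix $S'=S+yv^*$ we have $(I-zS')Ru=u-ty$. Hence $Ru=\sqrt{1-|t|^2}\,R'u'$. The vector $\psi$ is therefore unchanged, and the old weight multiplied by (10) equals the new weight. ∎

### A.3. Decay of the powers of $S$

We use two standard inequalities. First, let $M$ be fixed with $N'$ columns, and let $Y$ be a uniform $N'\times b$ matrix with orthonormal columns. Concentration on the sphere and a $\frac12$-net of size $5^{2b}$ give, for an absolute $C_0\ge1$,
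$$\mathbb P\Big\{\|MY\|^2>C_0\frac{\|M\|_F^2+(b+s)\|M\|^2}{N'}\Big\}\le e^{-s}.\tag{11}$$
Second, for at most $q$ Hermitian $N\times N$ martingale differences $\Delta_i$ of norm at most $\sigma$, the matrix Azuma inequality [20, Theorem 7.1] gives
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_i\Delta_i\Big)\ge x\Big\}\le Ne^{-x^2/(8q\sigma^2)}.\tag{12}$$

Put $\Gamma=\lceil3072\,C_0qs\rceil$. By choosing $C_*$ large, we make $\Gamma(b+s)/N$ smaller than any required absolute constant. Call a state *regular at $z$* if $\|\Pi\|\le\Gamma$ and $\operatorname{tr}\Pi\le N+b\Gamma$.

**Proposition 2.** *For each fixed $z$, the final state is regular at $z$ with probability at least $1-N^2e^{-s}$. Moreover, $\|S^{16\Gamma}\|\le\frac12$ with probability at least $1-4N^4e^{-s}$.*

*Proof.* A pass with queries $V$ and answers $Y$ changes $\Pi$ by $\Delta=(R'-R)+(R'-R)^*$. By the Woodbury identity,
$$R'-R=zRY(I-zV^*RY)^{-1}V^*R.$$
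Suppose that the pass starts in a regular state. By (7),
$$\|V^*R\|^2\le\Gamma,\qquad\|RP_{\mathcal L}\|^2\le\Gamma,\qquad\|RP_{\mathcal L}\|_F^2\le2N.$$
Also $V^*RY=V^*\Theta Y$, and $V^*\Theta$ has orthonormal rows. By (11), the event
$$\mathcal E=\{\|RY\|^2\le6C_0,\ \|V^*RY\|\le\tfrac12\}$$
has conditional probability at least $1-2e^{-s}$. On $\mathcal E$ we have $\|\Delta\|\le\sigma:=\sqrt{96C_0\Gamma}$ and $|\operatorname{tr}\Delta|\le2b\sigma$.

Multiplying $Y$ by a scalar phase preserves both its law and $\mathcal E$. The Neumann series for $R'-R$ contains only positive powers of that phase. Hence $\Delta\mathbf 1_{\mathcal E}$ has conditional mean zero.

Let $M_i$ be $I$ plus the sum of $\Delta\mathbf 1_{\mathcal E}$ over those of the first $i$ passes that start in a regular state. This is a martingale. Inequality (12) and its scalar case give
$$\mathbb P\{\lambda_{\max}(M_i)>\Gamma\}\le Ne^{-s},\qquad\mathbb P\{\operatorname{tr}M_i>N+b\Gamma\}\le e^{-s}.$$
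Let $\mathcal G_z$ be the event that neither threshold is exceeded for any $i\le q$, and that $\mathcal E$ holds in every pass starting in a regular state. Then $\mathbb P(\mathcal G_z^c)\le q(N+3)e^{-s}\le N^2e^{-s}$. On $\mathcal G_z$, induction shows that after pass $i$ the state is regular and $\Pi=M_i$. This proves the first claim.

For the second claim, write $\oint$ for the average over $|z|=1$. The Fourier series of $\Pi$ gives $\oint\bar z^j\Pi=S^j$ for $j\ge0$. In particular, $\oint\operatorname{tr}\Pi=N$.

Since $\mathbb E\operatorname{tr}M_q=N$ and $|\operatorname{tr}M_q|\le N^2$, we have $\mathbb E[\mathbf 1_{\mathcal G_z}\operatorname{tr}\Pi]\ge N-N^4e^{-s}$. Therefore
$$\mathbb E\oint\mathbf 1_{\mathcal G_z^c}\operatorname{tr}\Pi\le N^4e^{-s}.$$
With probability at least $1-4N^4e^{-s}$, this integral is at most $\frac14$. For a unit vector $x$, Bessel's inequality gives
$$\sum_j\Big\|\oint\bar z^j\mathbf 1_{\mathcal G_z}\Pi x\Big\|^2\le\Gamma\oint x^*\Pi x=\Gamma.$$
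Some term with $1\le j\le16\Gamma$ is thus at most $\frac1{16}$. For that $j$,
$$\|S^{16\Gamma}x\|\le\|S^jx\|\le\tfrac14+\tfrac14.\qquad∎$$

### A.4. Polynomial approximation

Write $w=e^a/(1+g)$, where
$$a(z)=-\log|\det(I-zS)|^2=2\operatorname{Re}\sum_{j\ge1}\frac{z^j\operatorname{tr}S^j}j,\qquad g(z)=\|(R-I)u\|^2.$$

First fix $z$. In (8), each $|\xi_i|^2$ exceeds $4s/N$ with probability at most $e^{-s}$. The variables $\log|1-\xi_i|^2\,\mathbf 1\{|\xi_i|^2\le4s/N\}$ are independent, have mean zero, and are bounded by $8\sqrt{s/N}$. Since $N\ge C_*ms^2$, Hoeffding's inequality gives
$$\mathbb P\{|a(z)|>\tfrac18\}\le(m+2)e^{-s}.$$

In a regular final state, $(R-I)|_{\mathcal L}$ has squared norm at most $\Gamma$. Its squared Frobenius norm is $\operatorname{tr}\Pi-(N-m)\le2b\Gamma$. So (11), applied to the single column $u$, and Proposition 2 give
$$\mathbb P\{g(z)>\tfrac18\}\le(N^2+1)e^{-s}.$$

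When $\|S^{16\Gamma}\|\le\frac12$, the $j$th Fourier coefficients of $a$ and $g$ are at most $2N\,2^{-|j|/(16\Gamma)}$ in modulus. Both functions are then $N^3$-Lipschitz in $\theta$. Both are also within $e^{-s}$ of their Fourier truncations at degree $64\Gamma s$.

Take a union bound over $N^4$ equally spaced points of the circle. We obtain an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le N^7e^{-s}$, on which these truncation bounds hold and $|a|,g\le\frac14$ on the whole circle.

On $\mathcal G$, substitute the two truncations into the Taylor polynomials of degree $\lceil s\rceil$ of $e^a$ and $1/(1+g)$. Their product $\tilde w$ is a trigonometric polynomial of degree at most $C\Gamma s^2\le C_*qs^3$, and $\sup_z|w-\tilde w|\le Ce^{-s}$.

Finally, $\|Ru\|\ge1$, so (8) and (9) give $\mathbb Ew(z)^2\le e^{Cm/N}\le2$. Let $o\in[0,1]$ be the output of the algorithm. Proposition 1 gives $p(\theta)=\mathbb E[o\,w(z)]$. By the Cauchy–Schwarz inequality,
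$$\big|p(\theta)-\mathbb E[o\,\mathbf 1_{\mathcal G}\,\tilde w(z)]\big|\le Ce^{-s}+\sqrt{2N^7e^{-s}}\le e^{-s/4}.$$
The expectation on the left is a trigonometric polynomial of degree at most $C_*qs^3$. This proves Theorem 3. ∎
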